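# The Price of Secret Commissions in Revenue-Driven Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who knows how a recommendation platform earns revenue can offset its bias by misreporting her preferences. We ask what she can do when the commission schedule is secret. We work in the model of Alimohammadi, Galgana and Golrezaei, which has $d$ binary features, a hidden catalog, logit purchase probabilities and approximately linear revenue. The outside option and the report range are fixed.

Suppose the Euclidean norm of the commission vector is at most a constant times the lowest revenue in the catalog. We give an adaptive plan that needs no knowledge of the individual commissions and uses $\mathrm{poly}(d/\varepsilon)$ reports. For $\ell_1$-normalized preferences it loses $\varepsilon+O(d\eta)$, where $\eta$ bounds the relative error of the linear revenue model. For inverse-polynomial $\eta\le 1/d$, the factor $d$ is necessary up to logarithms, on instances where a user who knows the schedule loses only $O(\eta)$.

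Without the Euclidean bound, secrecy can force $d^{\Omega(\log d)}$ reports, even when revenue is exactly linear and every commission is a vanishing fraction of the base revenue. Finally, ternary reports can require exponential effort even when they are adaptive and the schedule is public.

## 1 Introduction

A shopping assistant can tell a platform much more than a keyword. It can also choose what to say. Alimohammadi, Galgana and Golrezaei [4] show that this second ability can protect a user from a platform that favors profitable items. Their user subtracts a multiple of the platform's commission vector from her preferences and searches over the multiple. If no single commission is too large, a near-optimal item appears after polynomially many reports.

That strategy takes the commission vector as input, and platforms have every reason to withhold it. Estimating it first is not always possible. Recommendations carry information about the items the platform is willing to show, and the user's best item may lie outside their span. A low, unobserved commission on that item may be the very reason it has never been shown.

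This leads to our question: *can a platform keep a user from her best item simply by keeping its commissions secret?*

We give three answers.

1. Secrecy cannot hide the best item when revenue is linear and the commission vector has bounded Euclidean norm relative to the lowest revenue in the catalog. Polynomially many reports then find a near-optimal item in every catalog.
2. In the same regime, secrecy has a price once revenue is only approximately linear. The worst-case loss at polynomial effort is $d$ times the model error, up to logarithmic factors. In ordinary misspecified linear search the corresponding factor is $\sqrt d$ [9, 12].
3. The per-feature condition that suffices for an informed user does not suffice for an uninformed one. Many small secret commissions can force superpolynomial effort.

We also prove an exponential lower bound for unrestricted adaptive ternary reports, a case that the ternary lower bounds in [4] do not cover.

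## 2 Model

**Preferences and items.** We follow [4]. The user has preferences $s\in\mathcal S=\prod_{i=1}^d[-S_i,S_i]$, and the platform has a hidden nonempty catalog $\mathcal X\subseteq\{0,1\}^d$. An item $x$ has match $\langle s,x\rangle$. With outside option $m_0$, the purchase probability, its logarithm and the user's utility at match $m$ are

$$f(m)=\frac{e^m}{e^{m_0}+e^m},\qquad \ell(m)=\log f(m),\qquad u(m)=\log(e^{m_0}+e^m).$$

Let $x^*$ be a catalog item of largest match.

**Revenue and recommendations.** A sale of $x$ earns

$$R(x)=R_0(x)+\delta_x>0,\qquad R_0(x)=p_0+\langle p,x\rangle,\qquad |\delta_x|\le\bar\delta,$$

where $p_0>0$ and $p\in\mathbb R^d_+$. We call $(p_0,p)$ the *schedule* and write $r_{\min}=\min_{x\in\mathcal X}R_0(x)$.

A report contains a soft vector $\hat s\in\mathcal S$ and two disjoint sets of hard filters. Features in $\mathcal F_0$ are forbidden, and features in $\mathcal F_1$ are required. The report is *ternary* if every $\hat s_i\in\{-S_i,0,S_i\}$. Among the items that pass the filters, the platform returns one with the largest *score*

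$$\log R(x)+\ell(\langle\hat s,x\rangle).$$

Ties are broken uniformly. If no item passes, the filters are ignored.

A plan chooses reports adaptively and may randomize. Its *loss* is the utility of $x^*$ minus the utility of the best item it has been shown.

**What the user knows.** In [4], the user knows the schedule. Here she knows only $s$, $m_0$, the ranges $S_i$, and two numbers $G,\eta\ge0$ such that

$$\|p\|_2\le G\,r_{\min},\qquad \bar\delta\le\eta\,r_{\min}. \tag{1}$$

For example, $G=1$ is valid whenever adding all features at most doubles the base revenue. We measure the influence of her reports by

$$S=\min\{1,S_1,\dots,S_d\},\qquad \lambda=\ell'(1),\qquad \kappa=\lambda S/8 .$$

## 3 What secrecy can and cannot hide

### 3.1 Secret commissions can be offset

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every instance satisfying (1), Algorithm 1 has expected loss at most*

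$$\|s\|_1\cdot\max\Big\{\varepsilon,\ \frac{3(d+1)\,\eta}{\kappa}\Big\}.$$

*It uses $\big(d/(\kappa\varepsilon)\big)^{O((1+G)^2/\kappa^2)}$ reports. In particular, for exactly linear revenue and fixed $G$ and $\kappa$, expected loss $\varepsilon\|s\|_1$ takes $\mathrm{poly}(d/\varepsilon)$ reports, whatever the size of the catalog.*

Write $n=d+1$ and $\bar y=(1,y)\in\mathbb R^n$. The parameters $\beta,\sigma,K$ are set in Appendix C.1.

> **Algorithm 1: Reporting against a secret schedule**
>
> For each filter $\mathcal F$ naming at most $G^2/\kappa^2$ features, submit $\mathcal F$ with $\hat s=0$ and observe $y_0$. If $y_0$ passes $\mathcal F$, perform one *run* for each $j=0,\dots,\lfloor\log_2(2n)\rfloor$.
>
> A run starts from $M=I_n$ and $v=0$ and consists of $K$ *trials*:
>
> 1. Draw $(\tilde p_0,\tilde p)\sim\mathcal N(M^{-1}v,\ \sigma^2M^{-1})$, and draw $c$ uniformly from $[0,1/\lambda]$.
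> 2. Set $\hat s=\frac{S}{4\|s\|_1}s-c\,\tilde p$. If $\|\hat s\|_\infty>S$, end the trial. Otherwise submit $(\mathcal F,\hat s)$ and observe $y$.
> 3. If $\beta\,\bar y^\top M^{-1}\bar y>1$, call $y$ *novel*. In that case, estimate $R(y)/R(y_0)$ by Lemma 6 and let $\widehat R$ be $2^j$ times the estimate. Add $\beta\bar y\bar y^\top$ to $M$ and $\beta\widehat R\,\bar y$ to $v$.
>
> Return the best item seen.

Two ideas drive the algorithm. The first is that the user can *measure* the relative revenue of items she has seen. Filters isolate two items, and a binary search over soft reports finds the point where the platform is indifferent between them. If a third item interferes, it splits the comparison into two shorter ones. The outer loop fixes the few features whose commissions are too large for this measurement.

The second idea is that she never needs the whole schedule. She needs a guess that is accurate on just two items: her best item and the item the platform returns. Accuracy on the best item is a single linear condition, which a Gaussian guess meets with inverse-polynomial probability. When it does, the platform must either return a near-optimal item or reveal a novel one. There can be only about $d$ novel items, up to a logarithmic factor.

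### 3.2 Secrecy multiplies revenue errors by $d$

In all our lower bounds, $S_i=1$, the outside option is fixed, and $d$ is sufficiently large. Constants may depend on $m_0$. The user knows the distribution from which the instance is drawn. The bounds hold *even if the platform discloses the exact revenue of every item it recommends*.

**Theorem 2.** *Let $t$ be an integer with $\log d\le t\le d^{1/3}$, and let $2^{-\sqrt d}\le\eta\le1$. There is a distribution over instances with $\|s\|_1\le1$, $\|p\|_1\le p_0$, $\|p\|_\infty\le\kappa p_0$ and $\bar\delta\le\eta p_0$ on which every plan with at most $2^t$ reports has expected loss*

$$\Omega\!\left(\frac{\min\{1,\,d\eta\}}{t^3\log d}\right).$$

In the construction, the inferior items are confined to a small ball along $k\approx d$ directions. The best item lies about $\sqrt k$ radii away, in a hidden direction. A report that does not guess this direction gains no more on the best item than on some point of the ball. Meanwhile, the secret part of the schedule changes the revenue of the best item about $k$ times as much as that of any item the user sees. Item-specific errors conceal the smaller change.

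**Corollary 3 (The price of secrecy).** *Let $\eta=d^{-a}$ for a constant $a\ge1$, and consider all instances satisfying the four norm bounds of Theorem 2. With polynomially many reports:*

- *a user who knows the schedule can guarantee loss $O(\eta)$;*
- *a user who does not can guarantee expected loss $O(d\eta)$, and no plan of hers has worst-case expected loss below $\Omega(d\eta/\log^4d)$.*

### 3.3 When polynomial effort is not enough

The polynomial guarantee in [4, Theorem 3] is governed by the largest single commission, through $\rho=\max_i p_i/(p_0S_i)$. For an uninformed user, a small $\rho$ is not enough.

**Theorem 4.** *There is a constant $c_0>0$ with the following property. For every $\rho\ge d^{-1/20}$, there is a distribution over instances with exactly linear revenue, $p_0=1$, $p\in\{0,\rho\}^d$ and $\|s\|_1\le d^{1/9}$ on which every plan with at most*

$$\exp\big(c_0\min\{\log d\cdot\log(\rho d),\ d^{1/9}\}\big)$$

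*reports has expected loss $\Omega(1)$. A user who knows the schedule attains zero loss with two reports.*

The bound is $d^{\Omega(\log d)}$ at $\rho=d^{-1/20}$, and $\exp(\Omega(d^{1/9}))$ for sufficiently steep schedules. The best match in these instances is at most 1 with high probability, so the first case lies inside the tractable regime of [4].

The schedule encodes a hidden truth assignment. All inferior items earn the same revenue under every assignment, so seeing them teaches the user nothing.

Theorem 1 also depends on continuous soft reports.

**Proposition 5.** *There is a distribution over catalogs, with one public and exactly linear schedule satisfying $\|p\|_1\le p_0$, on which every adaptive ternary plan with $2^{o(d)}$ reports has expected loss $\Omega(d)$. Arbitrary hard filters are allowed.*

## 4 What should a platform have to disclose?

**Disclosure item by item adds little.** One natural rule would require the platform to state what it earns on each recommendation. In the regime of Theorem 1, the user can already measure the revenue ratios she needs. In the instances of Theorems 2 and 4, the lower bounds survive the rule. The information she lacks concerns items that are never recommended.

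**Disclosure of the schedule adds a great deal.** Publishing the schedule improves the attainable loss by a factor of nearly $d$ in Corollary 3. In Theorem 4, it reduces the effort from superpolynomial to two reports. It also changes which schedules are dangerous. An informed user can offset many small commissions at once, while an uninformed user can be defeated by their combined effect.

**What remains open.** Theorem 1 establishes polynomial effort, but its exponent is large. It uses adaptivity and filters, which the informed algorithm of [4] does not need. Its dependence on $G$ is also not known to be tight. Applying Theorem 4 with $\rho=1$ to $G^2\le d$ of the features gives a lower bound of $\exp(\Omega(\log^2G))$, whereas our upper bound has $G^2$ in the exponent.

## Appendix contents

- Appendix A: Related work.
- Appendix B: Notation and standard facts.
- Appendix C: Proofs.

## A Related work

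**Users facing biased platforms.** The closest work is [4]. The model, the report family $\alpha s-cp$, the tangent argument in Lemma 7, and the use of one target hidden among common decoys all come from that paper. Its positive result assumes a known schedule, and it handles item-specific errors through a gap condition. Its ternary lower bounds cover sparse or non-adaptive plans.

Aryal, Termehchy and Winslett [5] study query reformulation against a biased data source whose utility is commonly known. Boleslavsky, Jungbauer and Shadmehr [7] study the transparency of a commission-driven display algorithm. Asudeh, Zhang and Das [6] rerank a hidden database that has an arbitrary proprietary ranking, at a worst-case cost that grows linearly with the database.

**Steering an optimizer with an unknown objective.** Learning from best responses is studied in Stackelberg games [13]. Roth, Ullman and Wu [14] steer a follower with an unknown strongly concave utility over a known convex set, by inducing target actions of their choosing. Our user cannot name a target, because the feasible set is hidden too. Cohen-Addad et al. [8] optimize an unknown linear objective over a known family by comparisons. Here the user's objective is known, the family is not, and the oracle pursues a different objective.

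**Misspecified linear models.** When actions can be evaluated directly, a uniform model error $\eta$ costs about $\sqrt d\,\eta$ at polynomial effort [9, 12]. Our sampling rule is a form of linear Thompson sampling [2, 3], and we count novel items by the usual determinant argument [1]. Enumerating the few large coordinates is a device from knapsack approximation [15].

Thompson sampling is known to lose an extra factor $\sqrt d$ in regret [10]. Theorem 2 shows that, in our setting, every polynomial plan must pay an extra factor of this size in its loss.

## B Notation and standard facts

Logarithms are natural unless a base is shown, and $\|z\|_M=\sqrt{z^\top Mz}$. We identify an item with its set of features. If $s=0$, every item is optimal, so we assume $s\ne0$.

The function $\ell$ is negative, increasing and concave, with $\ell'\le1$ and $|\ell''|\le1/4$. Since $u'=f\le1$, the loss is at most the gap in match, and hence at most $\|s\|_1$. When all matches are nonnegative, the loss is at least $f(0)$ times that gap.

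We use Hoeffding's and McDiarmid's inequalities in the following common form. If changing the $i$th of several independent inputs changes a function by at most $c_i$, then the function exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum_ic_i^2)$.

For $\xi\sim\mathcal N(0,\sigma^2M^{-1})$ and a convex set $\mathcal B=-\mathcal B$, we use two facts.

- **(G1)** For every vector $z$ and every $a>0$, we have $\Pr(\xi\in\mathcal B,\ |\langle\xi,z\rangle|\le a)\ge\Pr(\xi\in\mathcal B)\Pr(|\langle\xi,z\rangle|\le a)$. This is the Khatri–Šidák inequality [11, 16].
- **(G2)** For every vector $z$, we have $\Pr(\xi\in z+\mathcal B)\ge e^{-\|z\|_M^2/(2\sigma^2)}\Pr(\xi\in\mathcal B)$. This follows by averaging the densities at $z+b$ and $z-b$ for $b\in\mathcal B$.

## C Proofs

### C.1 Proof of Theorem 1

**Proof overview.** Lemma 6 measures revenue ratios. Lemma 7 bounds the loss from offsetting a wrong schedule. We then show that one run of the algorithm satisfies the hypotheses of both lemmas. That run samples a useful schedule more often than it can meet a novel item.

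**Lemma 6 (Measuring revenue).** *Suppose $\|p\|_\infty\le\kappa r_{\min}$ and $\bar\delta\le\kappa r_{\min}$. Given $y,y'\in\mathcal X$ and $\nu\in(0,1)$, the user can compute $\log(R(y')/R(y))$ to within $\nu$ using at most $2d\lceil\log_2(2d^2/\nu)\rceil$ reports. The procedure respects this report bound even if the two hypotheses fail.*

*Proof.* Assume $y\neq y'$. Let $D=\log(R(y')/R(y))$, $a=|y\setminus y'|$ and $a'=|y'\setminus y|$. Use filters to fix every feature on which $y$ and $y'$ agree, and report $\hat s=\tau(y-y')$ with $\tau\in[-S,S]$. The score of $y$ minus the score of $y'$ is $\Phi(\tau)-D$, where

$$\Phi(\tau)=\ell(\tau a)-\ell(-\tau a').$$

The user knows $\Phi$, which is increasing and $d$-Lipschitz.

We first show that $\Phi(-S)\le D\le\Phi(S)$. Recall that $\ell'\ge\lambda$ on $(-\infty,1]$. If $a'\ge1$, then $\Phi(S)\ge\ell(0)-\ell(-Sa')\ge\lambda Sa'$. If $a'=0$, then $a\ge1$ and $\Phi(S)\ge\ell(S)-\ell(0)\ge\lambda S$. Since $p\ge0$,

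$$D\le\frac{R(y')-R(y)}{R(y)}\le\frac{\kappa a'+2\kappa}{1-\kappa}\le\lambda S\max\{a',1\}\le\Phi(S).$$

Exchanging $y$ and $y'$ gives the other inequality.

Now bisect on $\tau$. The response $y$ implies $\Phi(\tau)\ge D$, and the response $y'$ implies $\Phi(\tau)\le D$. If only these responses occur, then $\lceil\log_2(2d^2/\nu)\rceil$ steps determine $D$ to within $\nu/d$.

If a third item $y''$ is returned, abandon the bisection. Apply the procedure to $(y,y'')$ and to $(y'',y')$, with the same number of bisection steps, and add the results. Because $y''$ passes the filters, the Hamming distances of these two pairs are positive and sum to that of $(y,y')$. The recursion tree therefore has at most $d$ leaves and fewer than $2d$ nodes. The logarithms telescope, so the total error is at most $\nu$. ∎

Write $w=(p_0,p)$, so that $R_0(x)=\langle w,\bar x\rangle$. Let $\alpha=S/(4\|s\|_1)$.

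**Lemma 7 (Offsetting a wrong schedule).** *Let $0<\zeta\le\kappa$. Suppose $r_{\min}\ge1$, $\|p\|_\infty\le2\kappa$ and $\bar\delta\le2\zeta$. Let $(\tilde p_0,\tilde p)=w+e$, where $\|e\|_\infty\le2\kappa$ and $|\langle e,\bar x^*\rangle|\le\zeta$. Then there is a closed interval $I\subseteq[0,1/\lambda]$ of length $\zeta/n^2$ with the following property. For each $c\in I$, the report $\hat s_c=\alpha s-c\tilde p$ satisfies $\|\hat s_c\|_\infty\le S$, and every $y\in\mathcal X$ that scores at least as high as $x^*$ satisfies*

$$\langle s,x^*-y\rangle\le\frac{\|s\|_1}{\kappa}\big(4\zeta+|\langle e,\bar y\rangle|\big).$$

*Proof.* Let $c\in[0,1/\lambda]$. Then $\|c\tilde p\|_\infty\le4\kappa/\lambda=S/2$, so $\|\hat s_c\|_\infty\le S$. Also,

$$\langle\tilde p,x^*\rangle=\langle p,x^*\rangle+\langle e,\bar x^*\rangle-e_0\ge-3\kappa.$$

Hence $\langle\hat s_c,x^*\rangle\le S/4+3S/8\le1$, and so $\ell'(\langle\hat s_c,x^*\rangle)\ge\lambda$.

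Define $g(c)=c\,\ell'(\langle\hat s_c,x^*\rangle)$. We have $g(0)=0$ and $g(1/\lambda)\ge1$, so $g(c^*)=1/R_0(x^*)$ for some $c^*$. Moreover, $|g'(c)|\le1+\frac14|\langle c\tilde p,x^*\rangle|\le n$. Let $I\subseteq[0,1/\lambda]$ be an interval of length $\zeta/n^2$ containing $c^*$. For $c\in I$,

$$|g(c)-1/R_0(x^*)|\le\zeta/n,\qquad 0\le g(c)\le2.$$

Put $\Delta=\langle s,x^*-y\rangle\ge0$. Concavity of the logarithm, together with $\log\frac{1+2\zeta}{1-2\zeta}\le5\zeta$, gives

$$\log R(y)-\log R(x^*)\le\frac{\langle p,y-x^*\rangle}{R_0(x^*)}+5\zeta .$$

Concavity of $\ell$ gives

$$\ell(\langle\hat s_c,y\rangle)-\ell(\langle\hat s_c,x^*\rangle)\le-\lambda\alpha\Delta-g(c)\big(\langle p,y-x^*\rangle+\langle e,\bar y-\bar x^*\rangle\big).$$

The two left sides have a nonnegative sum, and $|\langle p,y-x^*\rangle|\le n$. Therefore

$$\lambda\alpha\Delta\le\zeta+5\zeta+2\zeta+2|\langle e,\bar y\rangle|.$$

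The claim follows because $\lambda\alpha=2\kappa/\|s\|_1$. ∎

*Proof of Theorem 1.* Let $\zeta=\max\{\eta,\ \kappa\varepsilon/(3n)\}$. We must bound the expected loss by $3n\zeta\|s\|_1/\kappa$. If $\zeta>\kappa/n$, this exceeds $\|s\|_1$, and the algorithm submits one arbitrary report and stops. Assume from now on that $\zeta\le\kappa/n\le1/(8n)$. Set

$$\Lambda=\log\frac1\zeta,\qquad N=\lfloor n\log_2(1+\zeta^{-2})\rfloor+1,\qquad \beta=\frac1{N\zeta^2},\qquad \sigma=\frac\kappa{\sqrt\Lambda},$$

$$\Gamma=5+2G,\qquad \pi=\zeta^{\,5+\Gamma^2/(2\kappa^2)},\qquad K=N\big\lceil\pi^{-1}\log(N/\zeta)\big\rceil .$$

Since $\Lambda\ge\log16$, we have $N\le4n\Lambda$. The algorithm calls Lemma 6 with $\nu=\zeta/(4n)$.

**Step 1: Every run meets fewer than $N$ novel items.** Each update multiplies $\det M$ by $1+\beta\bar y^\top M^{-1}\bar y>2$. After $N$ updates we would have

$$2^N<\det M\le(\operatorname{tr}M/n)^n\le(1+N\beta)^n=(1+\zeta^{-2})^n,$$

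contrary to the choice of $N$.

A run therefore uses at most $K+O(Nd\log(n/\zeta))$ reports. There are at most $(2d+1)^{G^2/\kappa^2}$ filters, with $O(\log n)$ runs for each. Since $\zeta\ge\kappa\varepsilon/(3n)$, this proves the bound on the number of reports.

**Step 2: One run has the right filter and scale.** The set $H=\{i:p_i>\kappa r_{\min}\}$ has at most $G^2/\kappa^2$ elements. Consider the filter that fixes the features in $H$ to their values in $x^*$. Every report made in its runs includes this filter, and that is also true of the reports made by Lemma 6.

We may thus replace the catalog by its filtered part, absorb $\sum_{i\in H}p_ix_i^*$ into $p_0$, and set $p_i=0$ on $H$. This keeps $x^*$, changes no item's revenue, and does not decrease $r_{\min}$. So (1) still holds, and now $\|p\|_\infty\le\kappa r_{\min}$.

Every remaining item has $r_{\min}/2<R(y)\le n\,r_{\min}$. Hence one of the values of $j$ satisfies $2^{-j}R(y_0)\in(r_{\min}/2,\ r_{\min}]$. We analyze that run.

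Recommendations do not depend on the unit of revenue, so choose the unit in which $R(y_0)=2^j$. Then $1\le r_{\min}<2$. Since $p_0\le r_{\min}$, we obtain

$$\|p\|_\infty\le2\kappa,\qquad \bar\delta\le2\zeta,\qquad \|w\|_2\le2+2G.$$

Lemma 6 applies, and $R(y)\le2n$, so each measurement satisfies $|\widehat R-R(y)|\le\zeta$. Consequently $|\widehat R-\langle w,\bar y\rangle|\le3\zeta$.

**Step 3: The estimate stays close to the schedule.** Let $\hat w=M^{-1}v$. Let $Y$ have one column $\sqrt\beta\,\bar y$ for each update so far, so that $M=I+YY^\top$. Let $r$ list the corresponding errors $\widehat R-\langle w,\bar y\rangle$. Then

$$\hat w-w=M^{-1}\big(\sqrt\beta\,Yr-w\big).$$

Since $M\succeq I$ and $Y^\top M^{-1}Y\preceq I$,

$$\|\hat w-w\|_M\le\sqrt\beta\,\|r\|_2+\|w\|_2\le3\zeta\sqrt{\beta N}+2+2G=\Gamma. \tag{2}$$

**Step 4: Good trials are frequent.** Condition on the history before a trial, and define

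$$\mathcal B=\big\{e:\ \|e\|_\infty\le2\kappa,\ \ \|e\|_M\le2\sigma\sqrt n,\ \ |\langle e,\bar x^*\rangle|\le\zeta\big\}.$$

Call the trial *good* if $e=(\tilde p_0,\tilde p)-w$ lies in $\mathcal B$ and $c$ lies in the interval of Lemma 7.

Let $\xi\sim\mathcal N(0,\sigma^2M^{-1})$. We check the three conditions for $\xi$ in turn.

- Each coordinate has variance at most $\sigma^2$, so the first condition fails with probability at most $2ne^{-2\Lambda}\le1/4$.
- Since $\mathbb E\|\xi\|_M^2=\sigma^2n$, the second fails with probability at most $1/4$.
- Since $\langle\xi,\bar x^*\rangle$ has variance at most $n$, the third holds with probability at least $\zeta/(3\sqrt n)$.

By (G1), $\Pr(\xi\in\mathcal B)\ge\zeta/(6\sqrt n)$. By (G2) and (2), the trial is good with conditional probability at least

$$e^{-\Gamma^2/(2\sigma^2)}\cdot\frac{\zeta}{6\sqrt n}\cdot\frac{\lambda\zeta}{n^2}\ \ge\ \pi .$$

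The last inequality uses $\lambda\ge8\kappa$ and $\zeta\le\kappa/n$.

**Step 5: Some good trial returns a good item.** Split the $K$ trials into $N$ equal batches. With probability at least $1-\zeta$, every batch contains a good trial. By Step 1, one of these $N$ good trials then returns an item $y$ that is not novel. In that trial,

$$|\langle e,\bar y\rangle|\le\|e\|_M\|\bar y\|_{M^{-1}}\le2\sigma\sqrt{n/\beta}=2\sigma\zeta\sqrt{nN}\le4\kappa n\zeta .$$

Lemma 7 gives $\langle s,x^*-y\rangle\le(4/\kappa+4n)\zeta\|s\|_1$. The failure event adds at most $\zeta\|s\|_1$ to the expected loss. Finally, $4/\kappa+4n+1\le3n/\kappa$, because $\kappa\le1/8$ and $n\ge2$. ∎

### C.2 Two lemmas for the lower bounds

Each construction has a fixed preference vector and a fixed nonempty family $\mathcal D$ of *decoys*, with fixed positive revenues $\bar R$. The random catalog is $\{x^+\}\cup\mathcal D'$. Here the *target* $x^+$ is not in $\mathcal D$, the set $\mathcal D'$ is contained in $\mathcal D$, and $R=\bar R$ on $\mathcal D'$. Features not used by a construction are absent from all items and have zero preference and commission.

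A report *exposes* the target if $x^+$ passes its filters and no member of $\mathcal D$ that passes them has a strictly higher score. Decoy scores are computed with $\bar R$.

**Lemma 8.** *Suppose each fixed report exposes the target with probability at most $\pi_1$, and each fixed decoy is missing from $\mathcal D'$ with probability at most $\pi_2$. Then a plan with $T$ reports sees only decoys with probability at least $1-T(2\pi_1+\pi_2)$. This holds even if the revenue of each recommendation is disclosed.*

*Proof.* Implement tie-breaking by an independent random ordering of $\{0,1\}^d$ in each round. Fix these orderings and the plan's randomness. Run the plan against a reference platform with catalog $\mathcal D$ and revenue $\bar R$. The resulting reports and responses do not depend on the instance.

With the stated probability, three things hold in every round of this run. The report does not expose the target, its filter-free version does not expose the target, and the reference response belongs to $\mathcal D'$.

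On this event, the real platform gives the same responses, by induction on the round. If some member of $\mathcal D$ passes the filters, the reference response is available, and the target is either infeasible or strictly worse. If no member passes, then neither does the target. Both platforms then drop the filters, and the same argument applies. ∎

The second lemma shows that a report acts on a random block of features essentially through one number.

**Lemma 9.** *Let $B$ be a set of $b$ features, where $16$ divides $b$. Suppose $x^+\cap B$ is uniform among the subsets of one given size in $\{b/2-1,\,b/2,\,b/2+1\}$. For each report there is a value $\vartheta_B\in\{\hat s_i:i\in B\}$, depending only on the report, such that with probability at least $1-4be^{-b/32}$ one of the following holds:*

1. *The target fails the filters.*
2. *For every integer $z$ with $|z|\le b/16$, one can flip unfiltered features of $x^+$ in $B$ so that its number of features changes by $z$ and its reported match changes by at least $z\vartheta_B$.*

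*Proof.* Each of the three binomial coefficients is at least $2^b/(2b)$. It therefore suffices to bound the failure probability by $2e^{-b/32}$ when the features in $B$ are independent fair bits.

If at least $b/2$ features of $B$ are filtered, the target passes with probability at most $2^{-b/2}$, and any choice of $\vartheta_B$ works.

Otherwise, let $\vartheta_B$ be a median entry of $\hat s$ on the unfiltered features. Choose $b/4$ unfiltered features with $\hat s_i\ge\vartheta_B$. Except with probability $e^{-b/32}$, the target lacks at least $b/16$ of them, and adding $z$ of these handles $z>0$. For $z<0$, apply the same argument to $b/4$ features with $\hat s_i\le\vartheta_B$, and remove features instead. ∎

A *move* specifies an integer change $z_B$ for each block. Its *gain* is $\sum_Bz_B\vartheta_B$.

### C.3 Proof of Theorem 2 and Corollary 3

**Proof overview.** We group features into registers that store binary numbers. There are $k$ revenue registers and one preference register. The target stores a hidden sign vector in the revenue registers, while decoys store only short vectors. Given any report, we turn the target into a decoy that has almost the same reported match and noticeably higher revenue.

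*Proof of Theorem 2.* **Registers.** Set

$$b=128t,\qquad L=\lceil\tfrac12\log_2d\rceil,\qquad k=\Big\lfloor\frac d{2b(L+1)}\Big\rfloor,\qquad \gamma=\min\Big\{\frac\eta{50t},\frac1{8bk}\Big\}.$$

Let $L'$ be the least integer with $2^{-L'}<\gamma k/4$. Create disjoint blocks $B_{j,l}$ of $b$ features each. Each revenue register $j\in[k]$ has levels $l=0,\dots,L$. The preference register $j=0$ has levels $l=0,\dots,L'$.

For large $d$, we have $k\ge3600t$ and $(L'+1)b=O(d^{5/6})\le d/2$, so the blocks fit. The value stored in register $j$ is

$$V_j(x)=\sum_l2^{-l}\big(|x\cap B_{j,l}|-b/2\big).$$

Write $V=(V_1,\dots,V_k)$.

**The instance.** Set $s_i=2^{-l}/(2b)$ on $B_{0,l}$, and $s_i=0$ elsewhere. Then $\|s\|_1\le1$, and the match equals $V_0/(2b)$ plus a constant. Define

$$\mathcal D=\big\{y:\ V_0(y)\le-2^{-L'},\ \ \|V(y)\|_2\le15\sqrt t\big\},\qquad \bar R(y)=1+\gamma\sum_{j=1}^kV_j(y).$$

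Since $15\sqrt t\le\sqrt k/4$, every decoy has $\bar R(y)\ge1-\gamma k/4$.

Draw $\chi\in\{\pm1\}^k$ uniformly. The target contains $b/2+\chi_j$ features of $B_{j,0}$ for each $j\in[k]$, and $b/2$ features of every other block. Their positions are uniform and independent across blocks.

For $j\in[k]$, set $p_i=\gamma2^{-l}(1-\chi_j)$ on $B_{j,l}$. All other commissions are zero, and $p_0=1-\|p\|_1/2$. Then $\|p\|_1\le4\gamma bk\le1/2$ and $p_0\ge3/4$. For large $d$, also $\|p\|_\infty\le2\gamma\le\kappa p_0$. With this schedule,

$$R_0(x)=1+\gamma\sum_{j=1}^k(1-\chi_j)V_j(x).$$

Let $\mathcal D'=\{y\in\mathcal D:|\langle\chi,V(y)\rangle|\le30t\}$. Give each $y\in\mathcal D'$ the error $\delta_y=\gamma\langle\chi,V(y)\rangle$, and give the target no error. Then $R=\bar R$ on $\mathcal D'$, and $|\delta_y|\le30\gamma t\le\eta p_0$.

By Hoeffding's inequality, a fixed decoy is missing with probability at most $2e^{-2t}$. Also, except with probability $e^{-k/8}\le e^{-2t}$,

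$$R(x^+)=1-2\gamma\,|\{j:\chi_j=-1\}|\le1-\gamma k/2. \tag{3}$$

**Turning the target into a decoy.** Fix a report. Let $\vartheta_{j,l}$ be the values from Lemma 9, and put $\phi=(\vartheta_{1,0},\dots,\vartheta_{k,0})$. We add together three moves.

*First move: erase the signs.* Change the count in each $B_{j,0}$, $j\in[k]$, by $-\chi_j$. This sets $V=0$ and has gain $-\langle\chi,\phi\rangle$. Except with probability $e^{-2t}$, the gain is at least $-2\sqrt t\,\|\phi\|_2$.

*Second move: recover the lost gain.* Skip this move if $\phi=0$. For any $j\in[k]$ and $l\le L$,

$$\phi_j=\sum_{i<l}2^i(\vartheta_{j,i}-2\vartheta_{j,i+1})+2^l\vartheta_{j,l}.$$

The coefficients sum to less than $2^{l+1}$. So either $|\vartheta_{j,l}|$, or $|\vartheta_{j,i}-2\vartheta_{j,i+1}|$ for some $i<l$, is at least $2^{-l-1}|\phi_j|$.

In the first case, change the count at level $l$ by $\pm1$. In the second, change the counts at levels $(i,i+1)$ by $\pm(1,-2)$, which leaves $V_j$ unchanged. With the right sign, this step has gain at least $2^{-l-1}|\phi_j|$ and changes $V_j$ by at most $2^{-l}$.

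For each $j$, take the largest $l_j\le L$ with $2^{-l_j}\ge|\phi_j|/\|\phi\|_2$. Repeat the step for $l=l_j$ exactly $J=\lceil4\sqrt t\rceil\le5\sqrt t$ times. The total gain is at least

$$\frac J2\sum_j\frac{\phi_j^2}{\|\phi\|_2}\ge2\sqrt t\,\|\phi\|_2.$$

Since $2^{-l_j}\le2|\phi_j|/\|\phi\|_2+2^{-L}$, the resulting vector satisfies

$$\|V\|_2\le J\big(2+2^{-L}\sqrt k\big)\le15\sqrt t.$$

*Third move: lower the true match.* For some $l\le L'$, remove one feature from $B_{0,l}$ and add one to each $B_{0,i}$ with $i>l$. This changes $V_0$ by exactly $-2^{-L'}$. Its gain is $\sum_{i>l}\vartheta_{0,i}-\vartheta_{0,l}$.

Some choice of $l$ has gain at least $-2^{-L'}$. Otherwise, backward induction gives $\vartheta_{0,l}>2^{-l}$ for every $l$, and $\vartheta_{0,0}>1$ is not a valid report entry. We use such an $l$.

**Conclusion.** Together, the moves change each block count by at most $2J+1\le b/16$. Apply Lemma 9 to every block, conditionally on $\chi$. The total failure probability is at most $4de^{-4t}\le e^{-2t}$.

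Thus, except with probability $3e^{-2t}$, either the target fails the filters, or (3) holds and the moves produce a decoy $y$ that passes them and satisfies

$$\langle\hat s,y\rangle\ge\langle\hat s,x^+\rangle-2^{-L'}.$$

In the latter case,

$$\log\frac{\bar R(y)}{R(x^+)}\ge\log\frac{1-\gamma k/4}{1-\gamma k/2}\ge\frac{\gamma k}4>2^{-L'}.$$

Since $\ell$ is increasing and 1-Lipschitz, $y$ strictly outscores the target.

By Lemma 8, a plan with $2^t$ reports sees only decoys with probability at least $1-8\cdot2^te^{-2t}\ge1/2$. Its loss is then at least

$$f(0)\,\frac{2^{-L'}}{2b}\ge f(0)\,\frac{\gamma k}{16b}=\Omega\!\left(\frac{\min\{1,d\eta\}}{t^3\log d}\right).\qquad ∎$$

*Proof of Corollary 3.* A user who knows the schedule rescales it so that $p_0=1$. She then tries the reports $\alpha s-cp$ on a grid of spacing at most $\eta/n^2$ in $[0,1/\lambda]$. Lemma 7, with $e=0$ and $\zeta=\eta$, bounds her loss by $4\eta/\kappa$.

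For the uninformed user, apply Theorem 1 with $G=1$ and $\varepsilon=\eta$, and Theorem 2 with $t=O(\log d)$. ∎

### C.4 Proof of Theorem 4

**Proof overview.** Features are triples of literals. A feature carries a commission when a hidden assignment gives its three literals the same value. Certain sets of eight features have the same total commission under every assignment, and decoys are unions of these sets. The target is a large random set of commission-free features.

A report with a clearly negative average hurts the large target more than a small decoy. Any other report leaves some decoy with a substantial purchase probability, and the target's probability cannot exceed one. The user's remaining option is to guess many features of the target.

*Proof.* **The instance.** Let $q$ be the largest integer with $8q^9\le d$. Take three disjoint groups of $q^3$ variables. A *literal* is a variable or its negative. A feature is a triple $z=(z_1,z_2,z_3)$ with one literal from each group, so there are $8q^9$ features. Give each the preference $s_z=1/(8q^8)$. Then $\|s\|_1=q\le d^{1/9}$.

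Draw a uniform assignment $\chi$ of signs to the variables, and extend it by $\chi(-v)=-\chi(v)$. Set $p_0=1$ and

$$p_z=\frac\rho4\Big(1+\chi(z_1)\chi(z_2)+\chi(z_2)\chi(z_3)+\chi(z_3)\chi(z_1)\Big). \tag{4}$$

This equals $\rho$ when the three signs agree, and zero otherwise. The target contains each zero-commission feature independently with probability $1/q$, and no other feature. Thus $R(x^+)=1$.

For two features $z^0,z^1$ with no common variable, define the *octahedron*

$$O(z^0,z^1)=\Big\{\big((-1)^{a_2}z_1^{a_1},\ (-1)^{a_3}z_2^{a_2},\ (-1)^{a_1}z_3^{a_3}\big):\ a\in\{0,1\}^3\Big\}.$$

It has eight distinct members, one of which is $z^0$. Flipping $a_3$ reverses the product of the signs in positions 1 and 2. Flipping $a_1$ does the same for positions 2 and 3, and flipping $a_2$ does so for positions 3 and 1. All the products in (4) therefore cancel, and every octahedron has total commission $2\rho$.

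Let $\mathcal D'=\mathcal D$ consist of all unions of $q$ disjoint octahedra. Every decoy has revenue $1+2\rho q$ and match $q^{-7}$.

**The target's reported match.** Fix a report, and let $\mu$ be the average of $\hat s$ over the $8q^9$ features. Then $\mathbb E\langle\hat s,x^+\rangle=6q^8\mu$.

Changing one of the $3q^3$ signs changes the conditional mean given $\chi$ by at most $8q^5$. Apply McDiarmid's inequality to this conditional mean, and Hoeffding's inequality given $\chi$. Except with probability $e^{-q/96}+e^{-q^5/4}$,

$$\langle\hat s,x^+\rangle\le6q^8\mu+2q^7. \tag{5}$$

Taking $\hat s$ identically $1$ and identically $-1$ shows that the target's true match lies in $[1/2,1]$ with probability $1-o(1)$.

**Restrictive filters miss the target.** Put $h=\min\{q,\ \lfloor\log(\rho q)/17\rfloor\}$. If $|\mathcal F_1|>h$, the target passes with probability at most $q^{-h}$.

A *line* is the set of $2q^3$ features obtained by fixing the literals in two positions. Suppose some line contains at least $2q^2$ members of $\mathcal F_0$. Then $q^2$ of them have distinct variables in the free position. Given the signs of the two fixed literals, these features enter the target independently, each with probability at least $1/(2q)$. So the target passes with probability at most $e^{-q/2}$.

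**All other filters admit a strong decoy.** Now assume that $|\mathcal F_1|\le h$ and that every line has fewer than $2q^2$ members of $\mathcal F_0$. We may also assume that $\mathcal F_1$ contains no unused feature.

We choose $q$ disjoint octahedra one at a time. Let $Z$ consist of $\mathcal F_0$ and all features chosen so far. At most $8q$ features are ever chosen, so $Z$ occupies at most a $2/q$ fraction of each line, and hence of each disjoint union of lines.

As long as some $z^0\in\mathcal F_1$ is uncovered, draw a feature $z^1$ uniformly. We have $z^0\notin Z$. Each of the other seven triples in the formula for $O(z^0,z^1)$ is uniform on a disjoint union of lines. With probability at least $1-14/q-3/q^3>0$, they all avoid $Z$ and $z^1$ shares no variable with $z^0$. Add such an octahedron. Its reported match is at least $-8\ge8\mu-16$. This happens at most $h$ times.

For each remaining octahedron, draw both $z^0$ and $z^1$ uniformly. The sum of $\hat s$ over the eight triples lies in $[-8,8]$ and has mean $8\mu$. The draw meets $Z$ or repeats a variable with probability at most $17/q$. Hence some valid draw has sum at least $8\mu-16\cdot17/q$. Add it.

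The resulting decoy $y$ passes the filters and satisfies

$$\langle\hat s,y\rangle\ge8q\mu-16h-272 .$$

If $\mu\le-1/q$, then (5) gives $\langle\hat s,x^+\rangle\le4q^8\mu\le8q\mu$. If $\mu>-1/q$, then $\langle\hat s,y\rangle\ge-16h-280$, while $\ell(\langle\hat s,x^+\rangle)<0$. In both cases,

$$\ell(\langle\hat s,x^+\rangle)-\ell(\langle\hat s,y\rangle)\le16h+280+|\ell(0)|<\log(1+2\rho q).$$

The last inequality holds for large $d$, because $16h\le\frac{16}{17}\log(\rho q)$ and $\rho q\to\infty$. So the decoy strictly outscores the target.

**Conclusion.** Every fixed report exposes the target with probability at most $q^{-h}+2e^{-q/96}$. We have $q=\Theta(d^{1/9})$, and $\rho\ge d^{-1/20}$ gives $\log(\rho q)=\Omega(\log(\rho d))$. By Lemma 8, if $c_0$ is small enough, a plan within the stated budget sees only decoys with probability $1-o(1)$. Its expected loss is at least $f(0)/2-o(1)$.

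A user who knows $p$ forbids every feature that carries a commission, which leaves only the target. A second report, with no filters and $\hat s=0$, returns a decoy. All decoys have the same match, so one of these two items is optimal. ∎

### C.5 Proof of Proposition 5

**Proof overview.** We use two blocks whose features the user values in the ratio two to one. By Lemma 9, a ternary report acts through a pair in $\{-1,0,1\}^2$. No such pair expresses that ratio.

*Proof.* Let $h=\lfloor d/96\rfloor$, and take disjoint blocks $B_1,B_2$ of size $b=48h$. Set $s_i=1$ on $B_1$ and $s_i=1/2$ on $B_2$. Let $p_0=1$. Put commission $\gamma>0$ on the features of $B_2$ and zero elsewhere, where $\gamma d<\ell'(d)$.

The target contains a uniformly random half of each block, so its match is $3b/4$. Let $\mathcal D'=\mathcal D$ consist of all subsets of $B_1\cup B_2$ with match at most $3b/4-h/2$.

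Fix a ternary report, and let $(\vartheta_1,\vartheta_2)$ be the values from Lemma 9. Use the first applicable row of the table.

| Values | Move $(z_1,z_2)$ | Gain |
|---|---|---|
| $\vartheta_1=-1$ | $(-h,0)$ | $h$ |
| $\vartheta_2=-1$ | $(0,-h)$ | $h$ |
| $(0,1)$ | $(-h,h)$ | $h$ |
| $(1,0)$ | $(h,-3h)$ | $h$ |
| $(1,1)$ | $(-2h,3h)$ | $h$ |
| $(0,0)$ | $(-h,h)$ | $0$ |

Each move changes block counts by at most $b/16$ and lowers the true match by at least $h/2$. It therefore produces a decoy.

In the first five rows, the $\ell$ term of the score rises by at least $\ell'(d)$, while log revenue falls by at most $\gamma d$. In the last row, the $\ell$ term does not fall and revenue strictly rises. The decoy strictly outscores the target in every case.

The target is thus exposed with probability at most $8be^{-b/32}$. By Lemma 8, a plan with $2^{o(d)}$ reports has expected loss at least $(1-o(1))f(0)h/2=\Omega(d)$. ∎
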